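# LOCAL DEPENDENCE IN SPATIAL FUNCTIONAL REGRESSION: A MULTISCALE INEQUALITY AND THE BEST EXPONENTS FOR A GIVEN SMALL BALL INDEX

Claude

*Autonomous unpublished manuscript*

Kernel quantile regression for functional random fields has been studied under the assumption that $k$ observations fall in a ball $B(x,r)$ with probability $O(\phi_x(r)^{1+v_k})$, where $\phi_x(r)$ is the probability for one observation. We ask what the function $\phi_x$ itself implies about $v_k$. For centred Gaussian fields in a separable Banach space, we bound the joint probability by a weighted product of one-site probabilities of larger balls. The weights are read from kriging variances. Suppose that the field is stationary, that $-\log\phi_0$ is regularly varying with nonzero index, and that $x$ is in the Cameron–Martin space. We then obtain the best exponents valid for all norms with that index, for $k=2$ and, for Markov sequences, for every $k$. For a separable covariance with normalized spectral density $f$, we obtain them to first order as $k\to\infty$, and for every $k$ if $|f-1|\le 2/5$.

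*AMS 2020 Subject Classification:* 60G15, 60E15, 62M30, 62G08, 62R10.

*Key words:* local dependence, small ball probability, Gaussian random field, kriging, kernel conditional quantile.

## 1. INTRODUCTION

A kernel estimate with a functional covariate uses only the observations that lie in a small ball. For dependent data, one needs the probability that several of them lie there together. Bounds for two observations are standard hypotheses; see Masry [9] and Ferraty and Vieu [5]. To treat the $L^p$ error of a spatial conditional quantile estimate, Dabo-Niang, Kaid and Laksaci [3] assume a bound $O(\phi_x(r)^{1+v_k})$ for every number $k$ of sites. The small ball function $\phi_x$ and the exponents $v_k$ enter their paper as two unrelated pieces of information.

For Gaussian fields, two methods give values of $v_k$. The first is decoupling, developed by Nelson [13], Klein, Landau and Shucker [7], and Chen, Dafnis and Paouris [2]. It gives $v_2=(1-\rho)/(1+\rho)$ when the maximal correlation is $\rho$. For a separable covariance with spectral density $f$, it gives $1+v_k=k/\|f\|_\infty$. It uses nothing about the shape of $\phi_x$.

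The second is successive conditioning combined with Anderson's inequality; see Li and Shao [8]. If $-\log\phi_0(r)\sim cr^{-2\nu}$, it gives at $x=0$ the limiting values $v_2=(1-\rho^2)^\nu$ and $1+v_k=k\exp(\nu\int\log f)$. For Hilbert norms one can also use spectral methods, as Hong, Lifshits and Nazarov [6] do for a related problem. In the other direction, Royen's correlation inequality [14] bounds the joint probability of centred balls below by $\phi_0^k$.

Our question is the following. *Given the spatial correlation and the index $\nu$ of the small ball function, which exponents $v_k$ are guaranteed, whatever the norm and the Gaussian law of the curves?* We have not found it in the literature.

For Cameron–Martin centres, the answer improves on both methods. When $\nu=1$, as for Brownian curves, the threshold at two sites is
$$v_2=\frac{1-\rho^2}{2\rho}\log\frac{1+\rho}{1-\rho}.$$
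At $\rho=0.9$ this is $0.31$, while the two methods give $0.05$ and $0.19$. For a separable covariance and any $\nu>0$, the best guaranteed slope of $k\mapsto v_k$ is
$$\nu\int_0^\infty\Big(\int\frac{f(\omega)}{1+tf(\omega)}\,d\omega\Big)^{1+\nu}dt .$$
It is positive for every spectral density, with no mixing or summability assumption.

These results follow from a non-asymptotic inequality that compares an intersection of symmetric convex sets with all their dilates at once. Its proof first reduces the problem to Gaussian functions. That step is a special case of a theorem of Milman, Nakamura and Tsuji [11, Theorem 1.10], and we reproduce the doubling argument of [10–12] for completeness. Our contribution is the inequality over dilates, the kriging criterion for its weights, and the resulting optimal exponents.

Section 2 describes the model and Section 3 the hypotheses. Section 4 states the results and reduces them to lemmas, which are proved in Section 5.

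## 2. THE MODEL

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a stationary centred Gaussian field with values in a separable Banach space $(\mathcal F,\|\cdot\|)$, each $X_{\mathbf i}$ being distributed as $X\not\equiv0$. A continuous semi-norm is covered by passing to the completed quotient.

Real responses $Y_{\mathbf i}$ are observed on a rectangle $\mathcal I_{\mathbf n}$ of $\widehat{\mathbf n}$ sites. The conditional quantile estimate of [3] inverts
$$\widehat F^x(y)=\frac{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf i}\,K_2((y-Y_{\mathbf i})/b_{\mathbf n})}{\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K_{\mathbf i}},\qquad K_{\mathbf i}=K_1\big(\|X_{\mathbf i}-x\|/a_{\mathbf n}\big).\tag{1}$$
Here $K_1\ge0$ is bounded and supported in $[0,1]$, $K_2$ is a distribution function, and $a_{\mathbf n},b_{\mathbf n}\to0$.

For a finite set $A$ of sites, put
$$\phi_x(r)=P(\|X-x\|\le r),\qquad \phi_x^A(r)=P(\|X_{\mathbf i}-x\|\le r\text{ for all }\mathbf i\in A).$$
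The local dependence condition of [3] on the covariates reads
$$\max\Big(\sup_{|A|=k}\phi_x^A(r),\ \phi_x(r)^k\Big)=O\big(\phi_x(r)^{1+v_k}\big),\qquad r\to0.\tag{2}$$
It controls the mixed moments of order $k$ of the weights $K_{\mathbf i}$. For $k\ge2$, we denote by $v_k^*$ the supremum of the numbers $v_k$ for which (2) holds.

## 3. HYPOTHESES

We write $\gamma$ for the standard Gaussian measure in any finite dimension, $d\omega$ for the uniform probability on $[-\pi,\pi]^N$, and $\|\cdot\|_2$ for the norm of $L^2(P)$.

### 3.1. Small ball conditions

$H_1$: There is $\nu>0$ such that $h=-\log\phi_0$ satisfies $h(cr)/h(r)\to c^{-2\nu}$ as $r\to0$, for every $c>0$.

$H_2$: $\log\phi_x(r)\sim\log\phi_0(r)$ as $r\to0$.

Fractional Brownian motion with Hurst index $H$ satisfies $H_1$ with $\nu=1/(2H)$, in the uniform norm and in the $L^p$ norms. Hypothesis $H_2$ holds at every point of the Cameron–Martin space, where $e^{-|x|_{CM}^2/2}\phi_0\le\phi_x\le\phi_0$. See [8] for both facts.

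### 3.2. Dependency conditions

#### 3.2.1. *Correlation conditions*

Let $\mathcal H_{\mathbf i}$ be the closure in $L^2(P)$ of $\{\ell(X_{\mathbf i}):\ell\in\mathcal F^*\}$, and let $P_{\mathbf i}$ be the orthogonal projection onto it. The maximal correlation of two sites is the operator norm $\rho_{\mathbf{ij}}$ of $P_{\mathbf i}P_{\mathbf j}$.

$H_3$: $\rho:=\sup_{\mathbf i\ne\mathbf j}\rho_{\mathbf{ij}}<1$.

$H_4$: The covariance is separable and has a spectral density. That is, for all $\ell,\ell'\in\mathcal F^*$,
$$E[\ell(X_{\mathbf i})\ell'(X_{\mathbf j})]=R_{\mathbf{ij}}E[\ell(X)\ell'(X)],\qquad R_{\mathbf{ij}}=\int e^{\mathrm i\langle\mathbf i-\mathbf j,\omega\rangle}f(\omega)\,d\omega,$$
where $f\ge0$ is even and $\int f\,d\omega=1$.

Under $H_4$ we have $\rho_{\mathbf{ij}}=|R_{\mathbf{ij}}|$. By the Riemann–Lebesgue lemma, $H_3$ then holds and its supremum is attained. We write $R_A=(R_{\mathbf{ij}})_{\mathbf i,\mathbf j\in A}$.

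#### 3.2.2. *Kriging condition*

Number the sites of $A$ from $1$ to $k$. For $t\in[0,\infty)^k$, let
$$\kappa_i(t)=\inf\Big\{\Big\langle\xi,\Big(I+\sum_jt_jP_j\Big)^{-1}\xi\Big\rangle:\ \xi\in\mathcal H_i,\ \|\xi\|_2=1\Big\}.$$
This is nonincreasing in each $t_j$. The ridge regression identity
$$\Big\langle\xi,\Big(I+\sum_jt_jP_j\Big)^{-1}\xi\Big\rangle=\min_{\zeta_j\in\mathcal H_j}\Big\{\Big\|\xi-\sum_jt_j\zeta_j\Big\|_2^2+\sum_jt_j\|\zeta_j\|_2^2\Big\}\tag{3}$$
shows that $\kappa_i$ can only increase when the $\mathcal H_j$ are replaced by subspaces.

Under $H_4$, the $P_j$ act on the span of the $\mathcal H_j$ as the projections of a scalar field with correlation $R$, tensored with the identity. Hence, with $T=\operatorname{diag}(t)$,
$$\kappa_i(t)=\big[R_A(I+TR_A)^{-1}\big]_{ii}=\frac{\partial}{\partial t_i}\log\det(I+TR_A).\tag{4}$$
This is the kriging variance of the scalar field at site $i$, when each site $j$ is observed with an independent noise of variance $1/t_j$.

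To finite positive measures $\pi_1,\dots,\pi_k$ on $[1,\infty)$ we attach the functions $\tau_i(z)=\int(z-u)_+\,d\pi_i(u)$. These are exactly the convex nondecreasing Lipschitz functions on $[1,\infty)$ that vanish at $1$, and $\pi_i([1,z])=\tau_i'(z+)$. We call the system $(\pi_i)$ *admissible* for $A$ if
$$\kappa_i\big(\tau_1(z),\dots,\tau_k(z)\big)\ge1/z\qquad\text{for all }i\text{ and all }z\ge1.\tag{5}$$
We call it *exact* if equality always holds in (5).

## 4. MAIN RESULTS

### 4.1. A multiscale inequality

The first result needs neither stationarity nor any of $H_1$–$H_4$.

**THEOREM 1.** *Let $X_1,\dots,X_k$ be centred and jointly Gaussian in $\mathcal F$, and let $(\pi_i)$ be admissible. For all closed symmetric convex sets $D_i$ with $P(X_i\in D_i)>0$,*
$$\log P(X_1\in D_1,\dots,X_k\in D_k)\le\sum_{i=1}^k\int\log P\big(X_i\in\sqrt u\,D_i\big)\,d\pi_i(u).\tag{6}$$

We begin the proof with two reductions. First, replace $\pi_i$ by the image of its restriction to $[1,n]$ under $u\mapsto2^{-n}\lceil2^nu\rceil$. This lowers $\tau_i$, so it preserves (5). The integrands in (6) are bounded and right-continuous, so the right side converges as $n\to\infty$. We may therefore assume that $\pi_i=\sum_md_{im}\delta_{u_{im}}$ is a finite sum.

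Next, by separability, $D_i$ is a countable intersection of slabs $\{|\ell|\le1\}$ with $\ell\in\mathcal F^*$. By monotone convergence we may assume that there are finitely many. Choose an orthonormal basis of the span of the corresponding variables $\ell(X_i)$. It can be written $U_iG$, where $G$ is a standard Gaussian vector common to all sites and $U_iU_i^\top=I$. Sites for which this span or $\pi_i$ is zero can be discarded.

The event $\{X_i\in\sqrt uD_i\}$ becomes $\{U_iG\in\sqrt uD_i'\}$, with $D_i'$ closed, symmetric and convex. By (3) and (5),
$$U_i\Big(I+\sum_j\tau_j(z)U_j^\top U_j\Big)^{-1}U_i^\top\ge z^{-1}I,\qquad z\ge1.\tag{7}$$
The theorem now follows from the next two lemmas. The second is applied to the maps $\sqrt{u_{im}}\,U_i$, the sets $\sqrt{u_{im}}\,D_i'$ and the exponents $d_{im}$.

**LEMMA 1.** *Under (7), for all positive semidefinite matrices $B_{im}$,*
$$\det\Big(I+\sum_{i,m}d_{im}u_{im}U_i^\top B_{im}U_i\Big)\ge\prod_{i,m}\det(I+B_{im})^{d_{im}}.$$

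**LEMMA 2** (see [11]). *Let $L_j:\mathbb R^n\to\mathbb R^{n_j}$ be finitely many linear maps, and let $d_j>0$. Suppose that*
$$\det\Big(I+\sum_jd_jL_j^\top B_jL_j\Big)\ge\prod_j\det(I+B_j)^{d_j}$$
*for all positive semidefinite $B_j$. Then $\gamma(\bigcap_jL_j^{-1}D_j)\le\prod_j\gamma(D_j)^{d_j}$ for all nonempty closed symmetric convex sets $D_j\subset\mathbb R^{n_j}$.*

### 4.2. The local dependence exponents

For $0\le\rho<1$, let $p=(1+\rho^2)/(1-\rho^2)$. Define
$$\vartheta_\nu(\rho)=\nu\int_0^\infty(1+2pt+t^2)^{-(1+\nu)/2}dt,\qquad\theta_\nu(f)=\nu\int_0^\infty\Big(\int\frac{f}{1+tf}\,d\omega\Big)^{1+\nu}dt.$$
For a correlation matrix $R$ and $s>0$, define
$$J_R(s)=\sup_{T\ge0\text{ diagonal}}\{\log\det(I+TR)-s\operatorname{tr}T\},\qquad\mathcal E_\nu(R)=\nu^2(\nu+1)\int_0^1J_R(s)s^{\nu-1}ds.$$
We have $J_R(s)=0$ for $s\ge1$. For one site, $J_1(s)=s-1-\log s$ on $(0,1]$ and $\mathcal E_\nu(1)=1$.

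**THEOREM 2.** *Assume $H_1$ and $H_2$.*

(i) *Under $H_3$, $v_2^*\ge\vartheta_\nu(\rho)$. If moreover $N=1$ and the sequence is Markov, then $v_k^*\ge(k-1)\vartheta_\nu(\rho)$ for every $k$.*

(ii) *Under $H_4$, $1+v_k^*\ge k\,\theta_\nu(f)$ for every $k$.*

(iii) *Under $H_4$ with $|f-1|\le2/5$, $1+v_k^*\ge\inf_{|A|=k}\mathcal E_\nu(R_A)$ for every $k$.*

Part (i) does not require a separable covariance. In particular, it covers the Gaussian functional autoregressions of order one (Bosq [1]) that satisfy $H_1$–$H_3$.

For the proof, let $\varepsilon(r)=\sup_{u\ge1}|h(\sqrt u\,r)/h(r)-u^{-\nu}|$. The functions of $u$ here are nonnegative and nonincreasing, and their limit is continuous and vanishes at infinity. Hence $\varepsilon(r)\to0$.

Let $(\pi_i)$ be admissible for $A$, with each mass at most $1$. Anderson's inequality gives $\phi_x^A\le\phi_0^A$, so Theorem 1 yields
$$\frac{\log\phi_x^A(r)}{\log\phi_0(r)}\ge\sum_i\int u^{-\nu}d\pi_i(u)-k\,\varepsilon(r).\tag{8}$$
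The error does not depend on $A$. The sum is at most $k$, so the term $\phi_x^k$ in (2) imposes nothing further. In view of $H_2$, Theorem 2 follows from (8) and the four lemmas below. For (i), note that any two variables form a Markov chain, and that a subsequence of a Markov chain is Markov. For (iii), note that $\|R_A-I\|_{op}\le\|f-1\|_\infty$.

**LEMMA 3.** *Let $X_1,\dots,X_k$, $k\ge2$, be a centred Gaussian Markov chain with $\rho_{j,j+1}\le\rho<1$. There is an admissible system, with masses at most $1$, such that*
$$\sum_i\int u^{-\nu}d\pi_i=1+(k-1)\vartheta_\nu(\rho).$$
*It is exact if the covariance is separable with $R_{ij}=\rho^{|i-j|}$.*

**LEMMA 4.** *Under $H_4$, there is a measure $\pi_f$ of mass at most $1$ such that $(\pi_f,\dots,\pi_f)$ is admissible for every $A$, and $\int u^{-\nu}d\pi_f=\theta_\nu(f)$.*

**LEMMA 5.** *Under $H_4$, if $\|R_A-I\|_{op}\le2/5$, then $A$ has an exact system with masses at most $1$.*

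**LEMMA 6.** *Under $H_4$, an exact system satisfies*
$$J_{R_A}(s)=\sum_i\int J_1(us)\,d\pi_i(u),\qquad\mathcal E_\nu(R_A)=\sum_i\int u^{-\nu}d\pi_i(u).$$

Theorem 2 limits the clustering of the observations used in (1), even under long memory.

**COROLLARY 1.** *Assume $H_1$, $H_2$, $H_4$, and $\phi_x(a_{\mathbf n})\le\widehat{\mathbf n}^{-c}$ for some $c>0$. With probability tending to one, every nearest-neighbour connected subset of $\{\mathbf i\in\mathcal I_{\mathbf n}:K_{\mathbf i}>0\}$ has at most $1/(c\,\theta_\nu(f))$ elements.*

Indeed, let $k$ be the least integer exceeding this bound. There are $O(\widehat{\mathbf n})$ connected sets of $k$ sites in $\mathcal I_{\mathbf n}$. Each is selected with probability at most $\widehat{\mathbf n}^{-ck\theta_\nu(f)+o(1)}$, and $ck\theta_\nu(f)>1$.

### 4.3. Optimality

For each $\nu$, a single law of curves attains all the thresholds. Let $\mathcal F_0$ be the space of sequences $(x_l)_{l\ge1}$ with $x_l\in\mathbb R^l$ and $|x_l|\to0$, normed by $\sup_l|x_l|$. Let $\mu_\nu$ be the law of
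$$X=\big(l^{-1/2-1/\nu}G_l\big)_{l\ge1},$$
where the $G_l$ are independent standard Gaussian vectors of $\mathbb R^l$. Since $|G_l|^2/l\to1$ almost surely, $\mu_\nu$ is carried by $\mathcal F_0$. Replacing the coordinates of the $G_l$ by independent scalar fields with spectral density $f$ gives a field that satisfies $H_4$.

**THEOREM 3.** *Let $\nu>0$. The law $\mu_\nu$ satisfies $H_1$. For every field with marginal $\mu_\nu$ that satisfies $H_4$, at $x=0$,*
$$v_2^*=\vartheta_\nu(\rho),\qquad\lim_{k\to\infty}v_k^*/k=\theta_\nu(f).$$
*If $N=1$ and $R_{ij}=\rho^{|i-j|}$, then $v_k^*=(k-1)\vartheta_\nu(\rho)$ for every $k$. If $|f-1|\le2/5$, then $1+v_k^*=\inf_{|A|=k}\mathcal E_\nu(R_A)$ for every $k$.*

The proof uses two more lemmas.

**LEMMA 7.** *For such a field and every finite nonempty $A$,*
$$\lim_{r\to0}\,-r^{2\nu}\log\phi_0^A(r)=\frac{\mathcal E_\nu(R_A)}{4\nu(\nu+1)}.$$

**LEMMA 8.** *Under $H_4$, $\ \limsup_{k\to\infty}k^{-1}\inf_{|A|=k}\mathcal E_\nu(R_A)\le\theta_\nu(f)$.*

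Lemma 7 with one site gives $H_1$, so Theorem 2 supplies all the lower bounds. Lemma 7 also gives $1+v_k^*\le\mathcal E_\nu(R_A)$ whenever $|A|=k$. This proves the last assertion and, with Lemma 8, the limit.

For the two remaining assertions, take for $A$ a pair of sites attaining $\rho$, or $k$ consecutive sites, and evaluate $\mathcal E_\nu(R_A)$ by Lemmas 3 and 6. For a pair, $\det(I+TR_A)$ does not depend on the sign of the correlation. This proves Theorem 3.

*Remark 1.* Theorem 2(ii) dominates both bounds recalled in the Introduction. The proof of Lemma 4 shows that $\pi_f(\{1\})=1/\int f^2$, so $\theta_\nu(f)\ge1/\int f^2\ge1/\|f\|_\infty$. This atom is the part of (6) that uses no dilation. It is the limit of $\theta_\nu(f)$ as $\nu\to\infty$, and it is strictly smaller than $\theta_\nu(f)$ for every $\nu$ unless $f$ is a.e. constant on $\{f>0\}$.

If $\log f$ is integrable, the same proof shows that $\pi_f$ is a probability measure with $\int\log u\,d\pi_f=-\int\log f$. Jensen's inequality then gives $\theta_\nu(f)\ge\exp(\nu\int\log f)$, strictly unless $f=1$ a.e.

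*Remark 2.* We have not determined the best exponent for a fixed $k\ge3$ outside the Markov case and the case $|f-1|\le2/5$. Nor have we determined it when $H_2$ fails. However, (8) holds for every centre. For almost every $x$ under the law of $X$, one has $-\log\phi_x(r)\le(2+o(1))h(r/2)$ (Dereich and Lifshits [4]). At such centres, $H_1$ and $H_4$ therefore still give $1+v_k^*\ge2^{-1-2\nu}k\,\theta_\nu(f)$.

## 5. APPENDIX

We use four classical facts; see [8] for the first two.

- *Anderson's inequality.* If $Z$ is centred Gaussian and $D$ is closed, symmetric and convex, then $P(Z\in x+D)\le P(Z\in D)$.
- *Šidák's inequality.* For centred jointly Gaussian real variables, $P(\max_i|g_i|\le c)\ge\prod_iP(|g_i|\le c)$.
- *Prékopa's theorem.* A marginal of a log-concave function is log-concave.
- *The Hadamard–Fischer inequality.* The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks.

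*Proof of Lemma 1.* The argument is a matrix form of the greedy bound for submodular functions, followed by the classical water-filling inequality.

Let $T_i=\sum_md_{im}u_{im}B_{im}$, with orthonormal eigenvectors $e_{i\alpha}$ and eigenvalues $t_{i\alpha}$. Since $\tau_i$ maps $[1,\infty)$ onto $[0,\infty)$, we can choose $z_{i\alpha}\ge1$ with $\tau_i(z_{i\alpha})=t_{i\alpha}$. Put
$$M(z)=I+\sum_{i,\alpha}\tau_i(z\wedge z_{i\alpha})\,U_i^\top e_{i\alpha}e_{i\alpha}^\top U_i .$$
Then $M(1)=I$, and $M(z)=I+\sum_iU_i^\top T_iU_i$ for large $z$. Moreover $M(z)\le I+\sum_j\tau_j(z)U_j^\top U_j$, so (7) gives $U_iM(z)^{-1}U_i^\top\ge z^{-1}I$. Therefore, outside a finite set of values of $z$,
$$\frac d{dz}\log\det M(z)=\sum_{i,\alpha}\mathbf 1_{\{z<z_{i\alpha}\}}\tau_i'(z)\,e_{i\alpha}^\top U_iM(z)^{-1}U_i^\top e_{i\alpha}\ge\sum_{i,\alpha}\mathbf 1_{\{z<z_{i\alpha}\}}\frac{\tau_i'(z)}z .$$
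Since $\tau_i'(z)=\sum_md_{im}\mathbf 1_{\{u_{im}<z\}}$, integration gives
$$\log\det\Big(I+\sum_iU_i^\top T_iU_i\Big)\ge\sum_{i,\alpha,m}d_{im}\log_+(z_{i\alpha}/u_{im}).\tag{9}$$

On $[0,\infty)$, the function $b\mapsto\log(1+b)-ub/z$ is maximal when $ub=(z-u)_+$. Thus
$$\log(1+b)\le\log_+(z/u)+\frac{ub-(z-u)_+}{z}.$$
Apply this with $b=e_{i\alpha}^\top B_{im}e_{i\alpha}$, $u=u_{im}$ and $z=z_{i\alpha}$, multiply by $d_{im}$, and sum over $m$. The fractions add up to $(t_{i\alpha}-\tau_i(z_{i\alpha}))/z_{i\alpha}=0$. Hence the right side of (9) is at least
$$\sum_{i,m}d_{im}\sum_\alpha\log(1+e_{i\alpha}^\top B_{im}e_{i\alpha})\ge\sum_{i,m}d_{im}\log\det(I+B_{im}),$$
by Hadamard's inequality. ∎

*Proof of Lemma 2.* Fix $\lambda>0$. Let $\mathcal C_j$ be the set of even functions $g=e^{-V}$ on $\mathbb R^{n_j}$ such that $V$ and $\lambda|y|^2/2-V$ are convex and $\int g\,d\gamma=1$.

An even convex function is minimal at $0$. Hence $V(0)\le V(y)\le V(0)+\lambda|y|^2/2$, and so $1\le g(0)\le(1+\lambda)^{n_j/2}$. It follows that $\mathcal C_j$ is uniformly bounded and compact for locally uniform convergence. The functional
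$$\Phi(\mathbf g)=\int\prod_jg_j(L_jy)^{d_j}d\gamma(y)$$
is continuous on $\prod_j\mathcal C_j$ and attains its maximum $\Phi^*>0$.

For $g\in\mathcal C_j$, put
$$g^w(y)=g\Big(\frac{w+y}{\sqrt2}\Big)g\Big(\frac{w-y}{\sqrt2}\Big),\qquad Sg(w)=\int g^w\,d\gamma .$$
Then $g^w/Sg(w)\in\mathcal C_j$ for every $w$. Also $Sg\in\mathcal C_j$. Indeed, $Sg$ is even, has integral $1$, and is log-concave by Prékopa's theorem, while $e^{\lambda|w|^2/2}Sg(w)$ is log-convex as a mixture of log-convex functions.

By rotation invariance of $\gamma\otimes\gamma$,
$$\Phi(\mathbf g)^2=\iint\prod_jg_j^{L_jw}(L_jy)^{d_j}\,d\gamma(y)\,d\gamma(w)\le\Phi^*\,\Phi(S\mathbf g).$$
Thus, if $\mathbf g$ is a maximizer, so are all the $S^m\mathbf g$ and their limit points.

The measure $(S^mg_j)\gamma$ is the law of the normalized sum of $2^m$ independent vectors with law $g_j\gamma$. By the central limit theorem, a limit point has components $\det(I+B_j)^{1/2}e^{-\langle B_jy,y\rangle/2}$. Membership in $\mathcal C_j$ forces $B_j\ge0$. At such a point the hypothesis gives $\Phi\le1$. Hence $\Phi^*\le1$.

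Finally, let $V_j(y)=\lambda\operatorname{dist}(y,D_j)^2/2$. This function is even and convex, and
$$|y|^2-\operatorname{dist}(y,D_j)^2=\sup_{w\in D_j}(2\langle y,w\rangle-|w|^2)$$
is convex too. So a multiple of $e^{-V_j}$ belongs to $\mathcal C_j$, and
$$\gamma\Big(\bigcap_jL_j^{-1}D_j\Big)\le\prod_j\Big(\int e^{-V_j}d\gamma\Big)^{d_j}.$$
Let $\lambda\to\infty$. ∎

The next two proofs use the following identity. If $\tau(z)=\int(z-u)_+d\pi(u)$ is a bijection from $[1,\infty)$ onto $[0,\infty)$, with inverse $z(t)$, then
$$\int u^{-\nu}d\pi(u)=\nu\int_1^\infty z^{-\nu-1}\tau'(z)\,dz=\nu\int_0^\infty z(t)^{-\nu-1}dt.\tag{10}$$

*Proof of Lemma 3.* The function $\tau(z)=\sqrt{z^2+p^2-1}-p$ is convex, vanishes at $1$, and has slope in $(0,1]$. Let $\pi$ be its measure. The inverse of $\tau$ is $\sqrt{1+2pt+t^2}$, so (10) gives $\int u^{-\nu}d\pi=\vartheta_\nu(\rho)$. Take
$$\pi_1=\pi_k=\tfrac12(\delta_1+\pi),\qquad\pi_i=\pi\quad(1<i<k).$$
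Their sum is $\delta_1+(k-1)\pi$, as required.

To check (5), parametrize $z\ge1$ by $w\ge0$ through
$$\beta=\frac{w\rho^2}{1+w(1-\rho^2)},\qquad z=1+w+\beta .$$
The relation $(1-\rho^2)w\beta=w\rho^2-\beta$ gives $z^2=1+2p(w-\beta)+(w-\beta)^2$. Hence $\tau_i(z)=w-\beta$ for $1<i<k$, and $\tau_1(z)=\tau_k(z)=w$.

Fix $i$ and a unit vector $\xi\in\mathcal H_i$, and set $\eta_i=\xi$. For $j=i,\dots,k-1$, let $C_j:\mathcal H_j\to\mathcal H_{j+1}$ be the restriction of $P_{j+1}$. Put $Q_j=I-C_jC_j^*\ge(1-\rho^2)I$, and define
$$\eta_{j+1}=(I+wQ_j)^{-1}C_j\eta_j,\qquad\epsilon_{j+1}=-w(I-P_j)\eta_{j+1}.$$
Since $\|\epsilon_{j+1}\|_2^2=w^2\langle\eta_{j+1},Q_j\eta_{j+1}\rangle$, we have
$$\|\epsilon_{j+1}\|_2^2+w\|\eta_{j+1}\|_2^2=w\big\langle C_j\eta_j,(I+wQ_j)^{-1}C_j\eta_j\big\rangle\le\beta\|\eta_j\|_2^2.\tag{11}$$
Define $\eta_j$ and $\epsilon_j$ for $j<i$ in the same way along the reversed chain. Let $\eta=\xi+\sum_{j\ne i}\epsilon_j$.

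The Markov property means that $P_lP_jP_m=P_lP_m$ whenever $j$ lies between $l$ and $m$. So, for $j>i$, $\epsilon_j$ is orthogonal to every $\mathcal H_m$ with $m<j$, and symmetrically for $j<i$. The terms of $\eta$ are therefore pairwise orthogonal, and $P_i\eta=\xi$. If $j\ge i$ and $P_j\eta=\eta_j$, then
$$P_{j+1}\eta=C_j\eta_j+P_{j+1}\epsilon_{j+1}=C_j\eta_j-wQ_j\eta_{j+1}=\eta_{j+1}.$$
The same holds on the left, so $P_j\eta=\eta_j$ for all $j$.

If $i<k$, summing (11) over $j=i,\dots,k-1$ gives
$$\sum_{j>i}\big(\|\epsilon_j\|_2^2+\tau_j(z)\|\eta_j\|_2^2\big)\le\beta .$$
If $i>1$, the same bound holds for the sum over $j<i$. Put $M=I+\sum_j\tau_j(z)P_j$. Whether $i$ is an end site or an interior one, we obtain $\langle\eta,M\eta\rangle\le1+w+\beta=z$. By the Cauchy–Schwarz inequality,
$$1=\langle\xi,\eta\rangle^2\le z\,\langle\xi,M^{-1}\xi\rangle,$$
which is (5).

For exactness, let $R(c)=(c^{|i-j|})_{i,j\le k}$. The matrix $(1-c^2)R(c)^{-1}$ is tridiagonal, with diagonal $(1,1+c^2,\dots,1+c^2,1)$ and adjacent entries $-c$. For $c=\rho/(1+w(1-\rho^2))$ one finds
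$$\frac z{1-c^2}=w+\frac1{1-\rho^2},\qquad\frac{zc}{1-c^2}=\frac\rho{1-\rho^2}.$$
Together with $w-\beta=2w-(z-1)$, this gives $R(\rho)^{-1}+\operatorname{diag}(\tau_i(z))=zR(c)^{-1}$. By (4), $\kappa_i=1/z$ for every $i$. ∎

*Proof of Lemma 4.* Let $m_j(t)=\int(f/(1+tf))^jd\omega$ and $z(t)=1/m_1(t)$. Then $z$ is continuous and $z(0)=1$. For $t>0$, the Cauchy–Schwarz inequality gives
$$z'=\frac{m_2}{m_1^2}\ge1,\qquad z''=\frac{2(m_2^2-m_1m_3)}{m_1^3}\le0.$$
So the inverse $\tau$ of $z$ is convex on $[1,\infty)$, vanishes at $1$, and has slope in $[0,1]$. Let $\pi_f$ be its measure. By (10), $\int u^{-\nu}d\pi_f=\theta_\nu(f)$.

Apply (3) to the scalar field in its spectral representation. It gives
$$\kappa_i(t,\dots,t)=\min_q\int\big(|1-tq|^2f+t|q|^2\big)\,d\omega,$$
where $q$ ranges over a space of trigonometric polynomials. The integrand is at least $f/(1+tf)$ at every point. Hence $\kappa_i(t,\dots,t)\ge1/z(t)$, which is (5).

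We also verify the facts used in Remark 1. For $t>0$ we have $\pi_f([1,z(t)])=m_1^2/m_2$. Letting $t\to0$ gives the atom $1/\int f^2$ at $1$. Letting $t\to\infty$ shows that the total mass is the measure of $\{f>0\}$. Moreover,
$$\int\log(1+tf)\,d\omega=\int_0^t\frac{dy}{z(y)}=\int\log_+\frac{z(t)}u\,d\pi_f(u).\tag{12}$$
If $\log f$ is integrable, the mass is $1$ and $z(t)/t\to1$. Subtracting $\log z(t)$ in (12) and letting $t\to\infty$ gives $\int\log f=-\int\log u\,d\pi_f$. ∎

*Proof of Lemma 5.* Write $R=R_A$. Let $\circ$ denote the entrywise product and $\mathbf 1$ the vector of ones. Consider the differential equation
$$\tau(1)=0,\qquad\tau'(z)=e(z):=(\Gamma\circ\Gamma)^{-1}\mathbf 1,\qquad\Gamma(z)=z\big(R^{-1}+\operatorname{diag}\tau(z)\big)^{-1}.$$
By Schur's product theorem, its right side is smooth as long as $R^{-1}+\operatorname{diag}\tau$ is positive definite.

Put $W=\operatorname{diag}(e)$. By construction, $(\Gamma W\Gamma)_{ii}=1$. Since $(\Gamma/z)'=-\Gamma W\Gamma/z^2$ and $\Gamma(1)=R$, we get $\Gamma_{ii}=1$ along the solution. By (4), this is equality in (5). It remains to show that the solution is global, with $0\le e_i\le1$ and $e_i'\ge0$.

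The spectrum of $R^{-1}$ lies in $[5/7,5/3]$. As long as all the $e_i$ have stayed in this interval, the spectrum of $\Gamma^{-1}=(R^{-1}+\operatorname{diag}\tau)/z$ lies in it too. Then $\|\Gamma-I\|_{op}\le2/5$. So $S=\Gamma\circ\Gamma-I$ has nonnegative entries and row sums
$$n_i=\sum_{j\ne i}\Gamma_{ij}^2\le4/25 .$$
We have $(I+S)^{-1}=\sum_{m\ge0}S^{2m}(I-S)$. Thus, with inequalities read coordinatewise,
$$Sg\le g\ \Longrightarrow\ (I+S)^{-1}g\ge0.\tag{13}$$
Taking $g=\mathbf 1$ gives $e\ge0$. The relation $e=\mathbf 1-Se$ then gives $21/25\le e_i\le1$. These bounds hold at $z=1$ and lie strictly inside $[5/7,5/3]$. By continuity they persist, and the solution exists for all $z\ge1$.

Now differentiate $(\Gamma W\Gamma)_{ii}=1$, using $z\Gamma'=\Gamma-\Gamma W\Gamma$. This gives
$$z(I+S)e'=2g,\qquad g_i=(\Gamma W\Gamma W\Gamma)_{ii}-1=y_i^\top\Gamma y_i,$$
where $y_i$ is the $i$th column of $W\Gamma-I$. Its coordinates are $e_j\Gamma_{ji}$ for $j\ne i$, and $e_i-1$. Consequently,
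$$g_i\ge\frac35\Big(\frac{21}{25}\Big)^2n_i\ge0.42\,n_i,\qquad g_i\le\frac75\Big(\frac4{25}+\frac{16}{625}\Big)\le0.26 .$$
Hence $(Sg)_i\le0.26\,n_i\le g_i$, and (13) gives $e'\ge0$. ∎

*Proof of Lemma 6.* Both sides of the first identity vanish for $s\ge1$. Let $s<1$ and $z=1/s$. By (4) and exactness, $T=\operatorname{diag}(\tau_i(z))$ is a critical point of the concave function $\log\det(I+TR_A)-s\operatorname{tr}T$. It is therefore a maximizer. Integrating the gradient along $y\mapsto(\tau_i(y))_i$ gives
$$J_{R_A}(s)=\sum_i\int_1^z\Big(\frac1y-s\Big)\tau_i'(y)\,dy=\sum_i\int J_1(us)\,d\pi_i(u).$$
The second identity follows from
$$\nu^2(\nu+1)\int_0^1J_1(us)s^{\nu-1}ds=u^{-\nu},\qquad u\ge1.\tag{14}$$
∎

*Proof of Lemma 7.* Write $R=R_A$ and $k=|A|$. Let $g^{(1)},g^{(2)},\dots$ be independent vectors with law $N(0,R)$, and put
$$q_l(s)=-\frac2l\log P\Big(\sum_{m=1}^l(g_i^{(m)})^2\le ls\ \text{ for all }i\Big).$$
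We first show, by Cramér's argument, that $q_l(s)\to J_R(s)$. Since $E\exp(-\sum_it_ig_i^2/2)=\det(I+TR)^{-1/2}$, Chernoff's bound gives $q_l\ge J_R$.

For the converse, let $0<s'<s$. The supremum defining $J_R(s')$ is attained, because $\log\det(I+TR)\le\sum_i\log(1+t_i)$. At a maximizer $t$, we have $\kappa_i(t)\le s'$, with equality when $t_i>0$.

Tilt the law of each vector by $\exp(-\sum_it_ig_i^2/2)$. The tilted law has variances $\kappa_i(t)<s$, and its relative entropy is $J_R(s')/2$. By the law of large numbers, with tilted probability tending to one, the event defining $q_l(s)$ occurs and the log-likelihood ratio is $lJ_R(s')/2+o(l)$. Hence $\limsup_lq_l(s)\le J_R(s')$.

The function $J_R$ is finite and convex on $(0,\infty)$, hence continuous, so $q_l\to J_R$. The convergence is locally uniform, because the $q_l$ are monotone.

By independence of the blocks,
$$-2\log\phi_0^A(r)=\sum_{l\ge1}l\,q_l(r^2l^{2/\nu}).$$
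For $s\ge2$, the probability defining $q_l(s)$ is at least $1-ke^{-cl}$, with an absolute constant $c>0$. The terms with $r^2l^{2/\nu}\ge2$ therefore contribute $o(1)$ as $r\to0$.

For $s\le2$, Šidák's inequality bounds the same probability below by $\gamma([-\sqrt s,\sqrt s])^{kl}$. Thus $q_l(s)\le Ck(1+|\log s|)$. With $y=r^\nu l$, dominated convergence of the Riemann sums gives
$$-2r^{2\nu}\log\phi_0^A(r)\to\int_0^1yJ_R(y^{2/\nu})\,dy=\frac\nu2\int_0^1J_R(s)s^{\nu-1}ds=\frac{\mathcal E_\nu(R)}{2\nu(\nu+1)}.$$
∎

*Proof of Lemma 8.* Let $B=\{1,\dots,m\}^N$, and let $f_m$ be the corresponding Fejér mean of $f$. It is again a normalized spectral density, and $f_m\to f$ in $L^1$.

The unit vector $\chi_\omega=|B|^{-1/2}(e^{\mathrm i\langle\mathbf j,\omega\rangle})_{\mathbf j\in B}$ satisfies $\langle\chi_\omega,R_B\chi_\omega\rangle=f_m(\omega)$. These vectors form an orthonormal basis when $\omega$ runs over $\omega_0+(2\pi/m)B$. Applying Hadamard's inequality in this basis and averaging over $\omega_0$ gives
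$$\log\det(I+tR_B)\le|B|\int\log(1+tf_m)\,d\omega .\tag{15}$$

Let $T=\operatorname{diag}(t_{\mathbf i})_{\mathbf i\in A}\ge0$. Put $t_{\mathbf i}=0$ outside $A$, and $T_{\mathbf l}=\operatorname{diag}(t_{\mathbf l+\mathbf j})_{\mathbf j\in B}$. Only the $\mathbf l$ in the difference set $A-B$ can give $T_{\mathbf l}\ne0$. The average of $T_{\mathbf l}$ over that set is $\bar tI$, where $\bar t=\operatorname{tr}T/|A-B|$.

Apply Fischer's inequality to $I+T^{1/2}R_AT^{1/2}$, for each of the $|B|$ shifts of the regular tiling of $\mathbb Z^N$ by copies of $B$. Summing, and then using concavity, we get
$$|B|\log\det(I+TR_A)\le\sum_{\mathbf l\in A-B}\log\det(I+T_{\mathbf l}R_B)\le|A-B|\log\det(I+\bar tR_B).$$
With (15), this yields, for $0<s<1$,
$$J_{R_A}(s)\le|A-B|\,\sup_{t\ge0}\Big\{\int\log(1+tf_m)\,d\omega-st\Big\}=|A-B|\int J_1(us)\,d\pi_{f_m}(u).$$
The last equality follows from (12) applied to $f_m$: the supremum is attained when $z(t)=1/s$, that is, at $t=\int(1/s-u)_+d\pi_{f_m}(u)$. By (14) and Lemma 4,
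$$\mathcal E_\nu(R_A)\le|A-B|\,\theta_\nu(f_m).$$

Choose $A$ with $k$ sites inside a cube of side $\lceil k^{1/N}\rceil$. Then $|A-B|/k\to1$, so the upper limit in the lemma is at most $\theta_\nu(f_m)$.

Finally, the map $\lambda\mapsto\lambda/(1+t\lambda)$ is concave and $1$-Lipschitz. Hence $\int f_m/(1+tf_m)\,d\omega$ is at most $1/(1+t)$ and converges to $\int f/(1+tf)\,d\omega$. By dominated convergence, $\theta_\nu(f_m)\to\theta_\nu(f)$. ∎

## REFERENCES

[1] D. Bosq, *Linear Processes in Function Spaces*. Lecture Notes in Statistics **149**, Springer, New York, 2000.

[2] W.-K. Chen, N. Dafnis and G. Paouris, *Improved Hölder and reverse Hölder inequalities for Gaussian random vectors*. Adv. Math. **280** (2015), 643–689.

[3] S. Dabo-Niang, Z. Kaid and A. Laksaci, *Spatial conditional quantile regression: weak consistency of a kernel estimate*. Rev. Roumaine Math. Pures Appl. **57** (2012), *4*, 311–339.

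[4] S. Dereich and M.A. Lifshits, *Probabilities of randomly centered small balls and quantization in Banach spaces*. Ann. Probab. **33** (2005), 1397–1421.

[5] F. Ferraty and Ph. Vieu, *Nonparametric Functional Data Analysis*. Springer, New York, 2006.

[6] S.Y. Hong, M. Lifshits and A. Nazarov, *Small deviations in $L_2$-norm for Gaussian dependent sequences*. Electron. Commun. Probab. **21** (2016), no. 41, 1–9.

[7] A. Klein, L.J. Landau and D.S. Shucker, *Decoupling inequalities for stationary Gaussian processes*. Ann. Probab. **10** (1982), 702–708.

[8] W.V. Li and Q.-M. Shao, *Gaussian processes: inequalities, small ball probabilities and applications*. Handbook of Statistics **19**, North-Holland, Amsterdam, 2001, 533–597.

[9] E. Masry, *Nonparametric regression estimation for dependent functional data: asymptotic normality*. Stochastic Process. Appl. **115** (2005), 155–177.

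[10] E. Milman, *Gaussian correlation via inverse Brascamp–Lieb*. arXiv:2501.11018, 2025.

[11] E. Milman, S. Nakamura and H. Tsuji, *The Gaussian conjugate Rogers–Shephard inequality*. arXiv:2602.07981, 2026.

[12] S. Nakamura and H. Tsuji, *A generalized Legendre duality relation and Gaussian saturation*. arXiv:2409.13611, 2024.

[13] E. Nelson, *The free Markoff field*. J. Funct. Anal. **12** (1973), 211–227.

[14] T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*. Far East J. Theor. Stat. **48** (2014), 139–145.
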